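# A Conditionally Sharp Threshold for Reusing Work in Targeted Influence Maximization Based on Multidimensional Selection

Claude

*Autonomous unpublished manuscript*

In Multidimensional Selection based Targeted Influence Maximization (MSTIM), a range query over node attributes selects an audience, and $k$ seeds must influence as much of it as possible under independent cascades. Jing and Liu introduced the problem together with an index that reuses earlier work and aims at the ratio $1-1/e-\epsilon$. This paper asks at which ratios reuse can save a polynomial factor in time. Under two complexity assumptions, the threshold is the constant $\rho=0.5933\ldots$, which is smaller than $1-1/e$. Let $M$ be the expected cost of sampling one reverse reachable set from every node. For a fixed number $d$ of attributes and any integer $g\ge1$, an index built in expected time $\tilde O(g^{2d}M)$ answers each range query in expected time $\tilde O(k+M/g)$ with expected ratio $\rho-\epsilon$. Conversely, assume that one-way functions exist and that the Orthogonal Vectors hypothesis holds in dimension $(\log N)^{c_0}$ for some $c_0<2$. Then, already for two attributes, no index with ratio $\rho+\epsilon$ has preprocessing time $M^{2-\delta}\mathrm{poly}(k)$ and query time $M^{1-\delta}\mathrm{poly}(k)$. The same threshold governs the addition of a few targets to a preprocessed audience. For algorithms that do this with a small pool of precomputed candidates, the lower bound needs only one-way functions.

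**Keywords:** targeted influence maximization, multidimensional selection, index, sampling, approximation threshold

## 1 INTRODUCTION

Targeted influence maximization asks for $k$ seeds that activate as many members of a given audience as possible. Jing and Liu [1] proposed to describe the audience by a multidimensional query, so that one network serves many related queries. Their index stores earlier query results and reverse reachable (RR) sets, and it roughly halves the running time in their experiments. The seeds themselves are still computed anew for every query. It is natural to ask whether this last step can be shared too, and at what loss in quality.

**Example 1.** A campaign has been planned for users aged 25 to 40 in some income range, and the analyst raises the age limit to 41. Few users are added, but they may make a new seed $u$ attractive. Once $u$ is chosen, the old seeds that overlap with $u$ lose value, and the best companions of $u$ may lie anywhere in the network. A fast algorithm has no time to look for them. It must prepare seeds that work well with whichever $u$ appears.

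We determine the cost of this preparation. Running times are measured by the *volume* of a node set, which is the expected cost of sampling one RR set from each of its nodes. The volume of the whole network is $M$. With the RR sets cached, the greedy algorithm answers one query in time $\tilde O(M)$ with ratio $1-1/e-\epsilon$. The threshold is

$$\rho=1-e^{-\tau}=0.5933\ldots,\qquad\text{where }\tau=0.8998\ldots\text{ satisfies }\ \tau+\frac{\tau}{\rho}+\ln\frac{\rho}{\tau}=2. \tag{1}$$

The contributions are as follows. All ratios and running times hold in expectation.

1. **Hardness above $\rho$** (Theorem 1). Assume one-way functions and the Orthogonal Vectors hypothesis of Section 4. At ratio $\rho+\epsilon$, adding a few targets to an audience cannot be done in time $M^{1-\delta}$ after any polynomial preprocessing. Likewise, $M$ two-dimensional range queries cannot be answered in time $M^{2-\delta}\mathrm{poly}(k)$. In particular, the ratio of [1] allows no such saving in the worst case.
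2. **An algorithm below $\rho$** (Theorem 2). After preprocessing an audience in time nearly linear in $k$ and its volume, any superset is handled with ratio $\rho-\epsilon$ in time nearly linear in $k$ and the volume of the *added* targets. No complexity assumption is needed.
3. **An index for MSTIM** (Theorem 3). For any fixed $d$ and arbitrary attribute values, ratio $\rho-\epsilon$ is achieved with preprocessing time $\tilde O(g^{2d}M)$ and query time $\tilde O(k+M/g)$. Hence $q$ queries take total time $\tilde O(Mq^{1-1/(2d+1)}+qk)$.

The volume can be much larger than the network, so the algorithms are useful when the RR sets are small enough to be cached, as in [1]. Proposition 1 shows, under the Orthogonal Vectors hypothesis, that some restriction of this kind is necessary.

Section 2 discusses related work and Section 3 gives the definitions. Section 4 proves the lower bounds. Section 5 presents the basic algorithm, Section 6 builds the index, and Section 7 concludes.

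## 2 RELATED WORK

Kempe et al. [2] formalized influence maximization and proved the $1-1/e$ guarantee of the greedy algorithm. Reverse influence sampling is due to Borgs et al. [3] and was made practical in [4]. Recent work removes the dependence of the running time on the budget [5,6]. Targeted versions are studied in [7,8], and [1,8] keep RR sets in an index. These indexes save sampling time, but they still solve a full coverage problem for each query.

Peng [9] maintains ratio $1-1/e-\epsilon$ on a growing network. His time bound is amortized over a single sequence of insertions, so it does not cover many queries that branch from one stored state. For networks with both insertions and deletions, he derives hardness of every constant ratio from the Strong Exponential Time Hypothesis (SETH). Here the network is fixed and only the audience changes.

The closest results concern general submodular functions in other models. Ratio $1/2-\epsilon$ is achievable in a stream [10]. Feldman et al. [11] give a polynomial-time protocol of ratio $0.514$ for two parties with one-way communication. Chen and Peng [12] show that a fully dynamic algorithm of ratio $0.584$ needs $\Omega(n/k^3)$ oracle queries per update. Fu et al. [13] find the threshold $2-\sqrt2$ when few changes to the solution are allowed, and obtain $1-1/e-\epsilon$ for coverage functions in that model. None of these results determines the ratio achievable in sublinear time on an explicitly given network.

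Several of our tools are borrowed. Hiding complementary pairs of set families is an idea of [12]. The encoding of vectors follows the distributed PCP of Abboud et al. [14], which rests on a protocol of Aaronson and Wigderson [15]. We add the masking by a vanishing polynomial that is familiar from zero-knowledge proofs, because our blocks must tile the universe exactly. We also use Feige's theorem [16] in the form proved by Ezra et al. [17]. On the algorithmic side, optimizing a modified coverage objective goes back to Filmus and Ward [18], and the concave relaxation (3) is standard (see, e.g., [13]). Subsampling for coverage appears in [19], and splitting a range into a precomputed part and a fringe is standard in range searching [20]. The new ingredients are the price function (5), the tiling construction of Section 4.2, and the fact that they meet at the same constant.

## 3 PRELIMINARY

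### 3.1 Targeted Influence and Reverse Reachable Sets

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges and a probability on each edge. In the independent cascade model, each edge is live independently with its probability. For $S,T\subseteq V$, let $\sigma_T(S)$ be the expected number of nodes of $T$ reachable from $S$ along live edges. For a budget $k\le n$, put $\mathrm{OPT}(T)=\max_{|S|\le k}\sigma_T(S)$. Seeds count as reached, so $\mathrm{OPT}(T)\ge\min\{k,|T|\}$.

**Definition 1** (RR Set and Volume). An RR set of $v$ is the random set $R$ of nodes that reach $v$ along live edges. The volume $\mathrm{vol}(v)$ is the expectation of $|R|$ plus the number of edges whose head lies in $R$. Put $\mathrm{vol}(T)=\sum_{v\in T}\mathrm{vol}(v)$ and $M=\mathrm{vol}(V)$.

A reverse search samples $R$ in expected time $O(\mathrm{vol}(v))$, and $\Pr[R\cap S\ne\emptyset]=\sigma_{\{v\}}(S)$. Always $M\ge n+m$.

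### 3.2 Multidimensional Selection and Reuse

**Definition 2** (MSTIM with Range Predicates). Every node has $d$ ordered attributes. A query consists of a product $Q$ of $d$ intervals and a budget $k$. It asks for at most $k$ seeds for the audience $Q(V)$ of nodes whose attributes lie in $Q$.

This includes equality predicates, but not the arbitrary set predicates that [1] also allows.

**Definition 3** (Extension Problem). A network, a budget $k$ and an audience $T_0$ are given for preprocessing. A query lists the nodes of $T\setminus T_0$ for some $T\supseteq T_0$ and asks for at most $k$ seeds for $T$. Write $\Delta=\mathrm{vol}(T\setminus T_0)$. An algorithm is *pool-based* if preprocessing fixes a node set, the pool, such that every returned seed is in the pool or has a directed path, possibly empty, to $T\setminus T_0$.

An algorithm has *ratio* $\alpha$ if $\mathbb E[\sigma_T(S)]\ge\alpha\,\mathrm{OPT}(T)$ for every query chosen independently of its random bits. The notation $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$, and constants depending on $d$.

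### 3.3 The Threshold

For $t\ge0$ and $b\in[0,1]$, let $\varphi(t,b)=bt+\ln((1-b)e^t+b)$. This function is strictly increasing in $t$. For $t>0$ it is strictly concave in $b$, and $\varphi(t,0)=\varphi(t,1)=t$. Hence there is a unique $\tau\in(0,1)$ with $\max_b\varphi(\tau,b)=1$, and the maximum is attained at some $\beta\in(0,1)$. Define $\rho=1-e^{-\tau}$. Setting the derivative in $b$ to zero gives $\beta=1/\rho-1/\tau\approx0.574$, and then (1).

**Lemma 1.**

(a) For all $b\in[0,1]$, $e^{b\tau-1}(1-b\rho)\le e^{-\tau}$, with equality at $b=\beta$.

(b) There is $\theta\in(0,1)$ such that for all real $y$,

$$\theta e^{\beta y-1}(1-\beta+\beta e^{-y})+(1-\theta)e^{-y}\ \ge\ 1-\rho. \tag{2}$$

*Proof.* Part (a) restates $\varphi(\tau,b)\le1$. For (b), let $h(y)=e^{\beta y-1}(1-\beta+\beta e^{-y})$. It is convex, $h(\tau)=e^{-\tau}$ by (a), and $h'(\tau)=e^{\beta\tau-1}\beta(1-\beta)\rho>0$. Choose $\theta$ with $\theta h'(\tau)=(1-\theta)e^{-\tau}$. The left side of (2) is then convex and stationary at $y=\tau$, where it equals $e^{-\tau}=1-\rho$. ∎

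## 4 THE COMPUTATIONAL COMPLEXITY OF REUSE

Two assumptions are used.

**OWF.** There is a one-way function secure against polynomial-size circuits.

**OV.** There is a constant $c_0\in(1,2)$ with the following property. For no $\delta>0$ can a randomized algorithm decide in time $O(N^{2-\delta})$ whether two lists of $N$ Boolean vectors of dimension $\lceil(\log N)^{c_0}\rceil$ contain an orthogonal pair, one vector from each list.

OV follows from the usual Orthogonal Vectors conjecture for logarithmic dimension. That conjecture was traditionally derived from SETH, which has recently been refuted (see [21]). The implication is known in one direction only, and to our knowledge OV remains open. SETH is not used here.

**Theorem 1.** *Assume OWF, and fix $\epsilon,\delta\in(0,1)$ and $c\ge1$. The following hold even for bipartite networks in which all probabilities are 1 and $M=n+2m$.*

*(a) No polynomial-time pool-based algorithm for the extension problem has ratio $\rho+\epsilon$ and a pool of at most $M^{1-\delta}$ nodes.*

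*(b) If OV holds, no algorithm for the extension problem has ratio $\rho+\epsilon$, preprocessing time $O(M^c)$ and query time $O(M^{1-\delta}(k+\Delta)^c)$.*

*(c) If OV holds, no algorithm of ratio $\rho+\epsilon$ answers every batch of at most $M$ two-dimensional range queries with budget $k$ in total time $O(M^{2-\delta}k^c)$.*

The hard network is a product of two set systems. The first forces an efficient algorithm to cover elements no better than random choices would. The second hides the seeds that fit a given query. Throughout this section, $\eta>0$ is a small constant.

### 4.1 Set Systems with a Planted Cover

Let $\Gamma=(\Omega,\mathcal S,\kappa)$ consist of a ground set, a family of its subsets and an integer. A *violation* is a subfamily of $\ell$ sets, for any $\ell$, that covers more than a fraction $1-e^{-\ell/\kappa}+\eta$ of $\Omega$.

**Lemma 2.** *Assume OWF. Given $\nu$, one can sample in time $\mathrm{poly}(\nu)$ a system $\Gamma$ in which $\kappa\le|\Omega|$ and some $\kappa$ sets cover $\Omega$, such that every polynomial-size family of randomized circuits finds a violation with probability $o(1)$.*

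*Proof.* Proposition 3.2 of [17] gives, for any constants $C>1$ and $0<\eta<1/e$, a polynomial-time reduction from any NP language to systems whose sets all have size $|\Omega|/\kappa$. On a yes-instance, $\kappa$ sets cover $\Omega$. On a no-instance, there is no violation with $\ell\le C\kappa$. Take $C=\ln(1/\eta)$. A larger subfamily cannot be a violation, since its bound exceeds 1.

By [22], OWF gives a pseudorandom generator from $\nu$ to $2\nu$ bits. Apply the reduction for the language of its outputs to a pseudorandom string. The resulting system always has a cover by $\kappa$ sets. A uniform string would give a system with no violation with probability at least $1-2^{-\nu}$. Violations are easy to verify, so a circuit that finds them would distinguish the two distributions. ∎

### 4.2 Blocks That Tile for Orthogonal Pairs

Let $\mathcal A$ be a list of Boolean vectors, padded with zeros and viewed as $s\times s$ matrices. Put $t=\lceil2s/\eta\rceil$, take a prime $p$ with $s+t<p\le2(s+t)$, and let $\mathbb F=\mathbb F_p$. Define

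$$I=\{s+1,\dots,s+t\},\qquad W=I\times\mathbb F^s,\qquad U=W\times\mathbb F^2\times[t],\qquad K=p|W|.$$

Fix $H\subset\mathbb F$ such that $\beta_p=|H|/p$ is within $1/p\le\eta$ of $\beta$. For a matrix $a$, let $\hat a(z)$ be the vector of $s$ polynomials of degree less than $s$ such that $\hat a(i)$ is row $i$ of $a$, for $i=1,\dots,s$. Let $Y(z)=\prod_{i=1}^s(z-i)$.

For $\omega\in W$, the *line* with slope $g$ and intercept $h$ is $L(\omega,g,h)=\{(\omega,u,gu+h):u\in\mathbb F\}$. There are two kinds of *blocks*, each with $pt=|U|/K$ elements. Blocks with different parameters are regarded as different.

- For $\omega\in W$, $g\in\mathbb F$ and $h\in H$, there is a B-block $L(\omega,g,h)\times[t]$.
- For $a\in\mathcal A$, $r\in\mathbb F^s$, $h\in\mathbb F$, $j\in[t]$, and every polynomial $P$ of degree less than $2s$ that vanishes on $1,\dots,s$, there is an A-block *of $a$*,
$$\bigcup_{z\in I}L\big((z,\hat a(z)+Y(z)r),\,P(z),\,h\big)\times\{j\}.$$

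Now let $b$ be a query vector. Define $f_b:W\to\mathbb F$ by $f_b(z,w)=\langle w,\hat b(z)\rangle$. Give the element $(\omega,u,v,j)\in U$ the *label* $v-uf_b(\omega)$. Let $U_b$ be the set of elements with label in $H$, so that $|U_b|=\beta_p|U|$. A line or B-block is *correct* if its slope is $f_b(\omega)$. On a correct line, every label equals the intercept. On any other line, every label occurs exactly once.

**Lemma 3.**

*(a) The $\beta_pK$ correct B-blocks partition $U_b$.*

*(b) If $a\in\mathcal A$ is orthogonal to $b$, then some $(1-\beta_p)K$ A-blocks of $a$ partition $U\setminus U_b$.*

*(c) Let $X$ be an incorrect B-block, or an A-block of a vector not orthogonal to $b$. Then $|X\cap U_b|/|X|$ is within $\eta$ of $\beta_p$.*

*Proof.* Part (a) and the B-block case of (c) follow from the description of the labels on a line. For A-blocks, put
$$P_r(z)=\langle\hat a(z)+Y(z)r,\ \hat b(z)\rangle .$$
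This polynomial has degree less than $2s$. The line of an A-block at $z$ is correct exactly when $P(z)=P_r(z)$. For $1\le i\le s$ we have $P_r(i)=\sum_j a_{ij}b_{ij}$, an integer between $0$ and $s<p$.

If $a$ is orthogonal to $b$, then $P=P_r$ is allowed, and all lines of the resulting block are correct. For $z\in I$ we have $Y(z)\ne0$, so $r\mapsto\hat a(z)+Y(z)r$ is a bijection of $\mathbb F^s$. Hence, for fixed $h$, these $p^st=|W|$ blocks partition the elements of label $h$. Taking all $h\notin H$ proves (b).

Otherwise $P_r(i)\ne0$ for some $i\le s$, so every allowed $P$ differs from $P_r$. Then fewer than $2s\le\eta t$ of the $t$ lines of the block are correct, which proves (c). ∎

### 4.3 The Network

Take $\Gamma$ from Lemma 2. All edges have probability 1, and the nodes are as follows.

- There is a *source* $(X,C)$ for every block $X$ and every $C\in\mathcal S$.
- The *core* $T_0$ has $n_1$ copies of every pair $(\zeta,o)\in U\times\Omega$. Each copy receives an edge from every source $(X,C)$ with $\zeta\in X$ and $o\in C$.
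- Every B-block $X$ has a *packet*, which consists of $n_2$ copies of every $o\in\Omega$. Each copy receives an edge from every source $(X,C)$ with this $X$ and $o\in C$.

The audience $T_b$ consists of the core and the packets of the B-blocks that are correct for $b$. The budget is $k=K\kappa$. Fix a rational number $i_1/(i_1+i_2)\in(0,1)$ within $\eta$ of $\theta$, and take $n_1=i_1\beta_pK$ and $n_2=i_2|U|$. The core then forms exactly this fraction of $T_b$.

A seed set is a *witness* for $b$ if it contains a source whose block is an A-block of a vector orthogonal to $b$.

**Lemma 4.** *There is an absolute constant $c_1$ such that the following hold.*

*(a) If some $a\in\mathcal A$ is orthogonal to $b$, then $\mathrm{OPT}(T_b)=|T_b|$.*

*(b) If $|S|\le k$, $S$ is not a witness, and $\sigma_{T_b}(S)>(\rho+c_1\eta)|T_b|$, then a violation of $\Gamma$ can be computed from $S$ in polynomial time.*

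*Proof.* For (a), pair each of the $K$ blocks in Lemma 3(a,b) with each of the $\kappa$ sets of the planted cover.

For (b), form the family $\{C:(X,C)\in S,\ \zeta\in X\}$ for each $\zeta\in U$, and the family $\{C:(X,C)\in S\}$ for each correct B-block $X$. Suppose that none of them is a violation. We show that $\sigma_{T_b}(S)\le(\rho+O(\eta))|T_b|$.

Let $x_X=|\{C:(X,C)\in S\}|/\kappa$, so that $\sum_Xx_X\le K$, and let $x(\zeta)=\sum_{X\ni\zeta}x_X$. The sources in $S$ miss at least a fraction $e^{-x(\zeta)}-\eta$ of the core nodes over $\zeta$. They miss at least a fraction $e^{-x_X}-\eta$ of the packet of a correct block $X$.

Let $y$ be the average of $x_X$ over the correct B-blocks, so $0\le y\le1/\beta_p$. All other blocks have total mass at most $(1-\beta_py)K$. Since $S$ is not a witness, Lemma 3(c) applies to each of them that has positive mass. Every block has $|U|/K$ elements. Therefore the average of $x(\zeta)$ is at most

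$$1-\beta_py+O(\eta)\ \text{ on }U\setminus U_b,\qquad\quad y+1-\beta_py+O(\eta)\ \text{ on }U_b.$$

Apply Jensen's inequality separately to $U\setminus U_b$, to $U_b$ and to the packets. The fraction of $T_b$ missed by the sources is at least

$$\theta e^{\beta y-1}(1-\beta+\beta e^{-y})+(1-\theta)e^{-y}-O(\eta),$$

which is at least $1-\rho-O(\eta)$ by (2). Seeds that are not sources reach only themselves. They add at most $k\le|U||\Omega|/(pt)\le\eta|T_b|$ nodes. ∎

### 4.4 Proof of Theorem 1

Choose $\eta$ with $c_1\eta\le\epsilon/2$. The vectors below have dimension at most $\lceil(\log N)^{c_0}\rceil$, where in part (a) we take $c_0=3/2$. Since $p=O(s)$ and $c_0<2$, we have $p^{O(s)}=N^{o(1)}$.

Let $Z=N^\xi$ for a small constant $\xi>0$, and let $\nu$ be a sufficiently small fixed power of $N$. For large $N$, the network then has $M\le|\mathcal A|Z$ and is built in time $O(|\mathcal A|Z)$. The budget, $|T_b|$, $\mathrm{vol}(T_b\setminus T_0)$ and the time needed to list $T_b$ are at most $Z$. So is the time needed to test whether an answer is a witness. Sources have no incoming edges, so $M=n+2m$.

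**An algorithm of ratio $\rho+\epsilon$ finds witnesses.** Fix a query $b$ that is orthogonal to some vector of $\mathcal A$. By Lemma 4(a), the answer has expected value at least $(\rho+\epsilon)|T_b|$. Its value never exceeds $|T_b|$, so it exceeds $(\rho+\epsilon/2)|T_b|$ with probability at least $\epsilon/2$. Stop the whole computation if it runs $4/\epsilon$ times longer than its expected time bound. This loses probability at most $\epsilon/4$.

With the vectors hardwired, the computation is a circuit of size $\mathrm{poly}(\nu)$ with input $\Gamma$. By Lemma 2, it yields a violation with probability $o(1)$. This bound is uniform in the vectors, because the worst ones can be hardwired for each $\nu$. By Lemma 4(b), the answer is a witness with probability at least $\epsilon/4-o(1)$.

**Part (a).** Let $N$ be a power of two, and let $\mathcal A$ consist of the vectors $(w,\mathbf 1-w)$ with $w\in\{0,1\}^{\log_2N}$. The vector $b=(\mathbf 1-w,w)$ is orthogonal to exactly one of them. Choose $b$ uniformly after preprocessing. For small $\xi$, the pool has at most $(NZ)^{1-\delta}=o(N)$ nodes. Sources of A-blocks have no path to any packet. So the answer is a witness with probability $o(1)$, a contradiction.

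**Part (b).** Given two lists of $N$ vectors, split the first into groups of at most $N_1=\lceil N^{1/(2c)}\rceil$ vectors. For each group, build and preprocess its network. Then ask the query $T_b$ for every $b$ in the second list, and test whether the answer is a witness. The total time is

$$O\Big(\frac N{N_1}\Big[(N_1Z)^c+N(N_1Z)^{1-\delta}Z^c\Big]\Big)=O\big(N^{3/2}Z^c+N^{2-\delta/(2c)}Z^{c+1}\big).$$

The exponent is below 2 for small $\xi$. A witness exhibits an orthogonal pair, and $O(1/\epsilon)$ repetitions find one with probability at least $2/3$ if it exists. This contradicts OV.

**Part (c).** Let $\mathcal A$ be the whole first list, and let $b_1,\dots,b_N$ be the second. Give each $b_j$ private copies of the packets of its correct blocks, with attributes $(j,N+1-j)$, and delete the original packets. Give the core the attributes $(1,1)$ and the sources the attributes $(N+1,N+1)$. The query $[1,j]\times[1,N+1-j]$ selects exactly a copy of $T_{b_j}$, and Lemma 4 applies unchanged. Here $N\le M=O(NZ)$, so the $N$ queries take time $O(N^{2-\delta}Z^{c+2})$. For small $\xi$, this again contradicts OV. ∎

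### 4.5 Why Time Is Measured by Volume

The next statement is essentially the hardness of approximate maximum inner product [14], rewritten for MSTIM. A related reduction appears in [9].

**Proposition 1.** *Assume OV, and fix $\alpha,\delta>0$. No algorithm of ratio $\alpha$ answers every batch of at most $n$ one-dimensional queries with $k=1$ in time $O((n+m)^{2-\delta})$.*

*Proof.* Take $\eta\le\alpha/4$. Create a node for each A-block and each element of $U$, and join each block to its elements. For each $b_j$, join every element of label 0 for $b_j$ to a new private node with attribute $j$. All probabilities are 1, and all other nodes have attribute $N+1$. The network has size $N^{1+o(1)}$.

Query $j$ selects the nodes with attribute $j$. If $b_j$ has an orthogonal partner, the proof of Lemma 3 shows that the optimum is $pt$, while a seed that is not an A-block of such a partner reaches at most $\eta pt+t\le2\eta pt$ targets. The answer therefore exhibits an orthogonal pair with probability at least $\alpha/2$, contradicting OV. ∎

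## 5 THE BASIC SAMPLING ALGORITHM FOR EXTENSION

**Theorem 2.** *For every $\epsilon>0$, the extension problem has a pool-based algorithm with ratio $\rho-\epsilon$, expected preprocessing time $\tilde O(k+\mathrm{vol}(T_0))$ and expected query time $\tilde O(k+\Delta)$. Its pool has $k\cdot\mathrm{poly}(1/\epsilon)$ nodes.*

Let $\gamma\le1/2$ be a sufficiently small multiple of $\epsilon$ such that $1/\gamma$ is an integer. Constants in $O(\cdot)$ are absolute in this section. Numbers are kept to $O(\log(n/\gamma))$ bits, and the resulting errors are absorbed by the $O(\gamma)$ terms.

### 5.1 Sampling and Rounding

For a family $\mathcal R$ of node sets with weights $w_R$, write

$$f_{\mathcal R}(S)=\sum_{R\cap S\ne\emptyset}w_R,\qquad \mathrm{opt}(\mathcal R)=\max_{|S|\le k}f_{\mathcal R}(S),\qquad \|\mathcal R\|=\sum_R|R|.$$

Let $\mathcal R(T)$ contain $r=\lceil C\gamma^{-2}\ln(n/\gamma)\rceil$ independent RR sets of every node of $T$, each of weight $1/r$. Here $C$ is a large constant.

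The family of the old audience is thinned as follows. The greedy algorithm finds, in nearly linear time, a number $L$ between $\mathrm{opt}(\mathcal R(T_0))/2$ and $\mathrm{opt}(\mathcal R(T_0))$. Keep each set independently with probability $p_0=\min\{1,k/L\}$ and give it the weight $w_0=1/(rp_0)$. Call the result $\mathcal R_0$, which is empty if $T_0$ is empty. Put $\mathcal R_1=\mathcal R(T\setminus T_0)$.

**Lemma 5.** *Let $|T|\ge k$. With probability at least $1-\gamma$, we have $w_0\ge\mathrm{opt}(\mathcal R_0)/(4rk)$ and*
$$|f_{\mathcal R_0\cup\mathcal R_1}(S)-\sigma_T(S)|\le3\gamma\,\mathrm{OPT}(T)\quad\text{for all }|S|\le k.$$

*Proof.* A sum of independent indicators with mean at most $\mu$ deviates from its mean by more than $\gamma\mu$ with probability at most $2e^{-\gamma^2\mu/3}$. Apply this first to $rf_{\mathcal R(T)}(S)$ with $\mu=r\,\mathrm{OPT}(T)\ge rk$. If $p_0<1$, condition on $\mathcal R(T)$ and apply it to $f_{\mathcal R_0}(S)/w_0$ with $\mu=rp_0\,\mathrm{opt}(\mathcal R(T_0))\ge rk$. Take a union bound over the at most $(n+1)^k$ sets $S$.

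The two errors are at most $\gamma\,\mathrm{OPT}(T)$ and $\gamma\,\mathrm{opt}(\mathcal R(T_0))\le2\gamma\,\mathrm{OPT}(T)$. Finally, $\mathrm{opt}(\mathcal R_0)\le4L$ and $w_0\ge L/(rk)$. ∎

For a vector $x\ge0$ on $V$, let $|x|=\sum_ux_u$, and call $x(R)=\sum_{u\in R}x_u$ the *load* of $R$. Put

$$\Phi_{\mathcal R}(x)=\sum_Rw_R\big(1-e^{-x(R)}\big). \tag{3}$$

To *round* a vector with $|x|\le k$, make $k$ independent draws. Each draw gives node $u$ with probability $x_u/k$, and nothing with the remaining probability. A set $R$ is missed with probability $(1-x(R)/k)^k\le e^{-x(R)}$. So the outcome $S$ satisfies $\mathbb E f_{\mathcal R}(S)\ge\Phi_{\mathcal R}(x)$. Since $\min\{z,2\}\le3(1-e^{-z})$, it follows that

$$\sum_Rw_R\min\{x(R),2\}\le3\,\mathrm{opt}(\mathcal R)\qquad\text{whenever }|x|\le k. \tag{4}$$

### 5.2 Prices and Balanced Solutions

A *price function* is a nonincreasing map $\pi:[0,\infty)\to[0,1]$ that vanishes on $[2,\infty)$ and is Lipschitz with an absolute constant. Given $\pi$ and $\mathcal R$, let $\psi(z)=\int_0^z\pi$ and define

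$$\Psi(x)=\sum_Rw_R\psi(x(R)),\qquad P_u(x)=\sum_{R\ni u}w_R\pi(x(R)),$$
$$\lambda(x)=\max_uP_u(x),\qquad D(x)=\sum_ux_uP_u(x)=\sum_Rw_R\,x(R)\,\pi(x(R)).$$

The function $\Psi$ is concave, and the *price* $P_u$ is its partial derivative in $x_u$. The next procedure finds a vector whose mass lies on nodes of nearly maximum price.

**Algorithm 1.** Balance$(\mathcal R,\pi,K)$, where $K\le k$ is a multiple of $\gamma k$.

1. Set $x^0=0$.
2. For $j=1,\dots,\gamma^{-2}$, start from $x=(1-\gamma)x^{j-1}$ and repeat the following step $K/\gamma$ times: if $\lambda(x)>0$, add $\gamma^2$ to $x_u$ for a node $u$ of maximum price. Call the result $x^j$.
3. Return the $x^j$ with $j\ge1$ that minimizes $K\lambda(x^j)-D(x^j)$.

**Lemma 6.** *Algorithm 1 runs in time $\tilde O(\|\mathcal R\|+k)$. Its output $x$ has at most $k/\gamma^3$ nonzero entries, $|x|\le K$, and*
$$K\lambda(x)\le D(x)+O(\gamma)\,\mathrm{opt}(\mathcal R).$$

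*Proof.* Write $\mathrm{opt}=\mathrm{opt}(\mathcal R)$. A round adds mass at most $\gamma K$, so $|x^j|\le K$ by induction. There are at most $k/\gamma^3$ steps in total.

Consider the scaling at the start of round $j$. For a load $z$,
$$\psi(z)-\psi((1-\gamma)z)\le\gamma z\,\pi((1-\gamma)z)\le\gamma z\pi(z)+O(\gamma^2)\min\{z,2\},$$
where we used that $\pi((1-\gamma)z)=0$ for $z\ge4$. By (4), scaling lowers $\Psi$ by at most $\gamma D(x^{j-1})+O(\gamma^2)\mathrm{opt}$.

Prices only fall during the steps that follow, so every chosen node has price at least $\lambda(x^j)$. A step raises $\psi$ on an affected set of load $z<2$ by at least $\gamma^2\pi(z)-O(\gamma^4)$. Sets of larger load contribute nothing to the prices. A set $R$ is affected at load below 2 at most $2\gamma^{-2}\min\{x^j(R),2\}$ times in the round. By (4), the steps raise $\Psi$ by at least $\gamma K\lambda(x^j)-O(\gamma^2)\mathrm{opt}$. This also holds if some steps are idle, since then $\lambda(x^j)=0$.

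Sum over all rounds and use $D(x^0)=0$, $D\ge0$ and $\Psi\le3\,\mathrm{opt}$. This gives
$$\gamma\sum_{j=1}^{\gamma^{-2}}\big(K\lambda(x^j)-D(x^j)\big)=O(\mathrm{opt})$$
as an upper bound, so the smallest term is at most $O(\gamma)\mathrm{opt}$.

For the running time, recompute all loads and prices at the start of each round, and keep the prices in a heap. In one round, a set changes the prices of its members $O(\gamma^{-2})$ times. A node is chosen $O(\gamma^{-2})$ times, after which its price is zero. ∎

Preprocessing uses the function

$$\pi_0(z)=\frac{e^{-z}-e^{-\tau}}{1-z}\quad(0\le z\le\tau),\qquad\pi_0(z)=0\quad(z\ge\tau). \tag{5}$$

**Lemma 7.** *The map $\pi_0$ is a price function, and for all $z\ge0$:*

*(i) $1-e^{-z}\ge z\pi_0(z)$;*

*(ii) $1-e^{-z}\ge\rho+(z-1)\pi_0(z)$;*

*(iii) $1-e^{-z-\tau}\ge\rho+(z-1+\tau)\pi_0(z)$.*

*Proof.* On $[0,\tau]$ the derivative of $\pi_0$ is $(ze^{-z}-e^{-\tau})/(1-z)^2$. It is bounded, and it is negative because $ze^{-z}\le1/e<e^{-\tau}$. Also $\pi_0(0)=\rho$ and $\pi_0(\tau)=0$. So $\pi_0$ is a price function.

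For $z\ge\tau$ the three inequalities are immediate. Let $z<\tau$. Then (ii) is an equality, and (i) follows from it because $\pi_0\le\rho$. If $z\le1-\tau$, the right side of (iii) is at most $\rho$, and (iii) holds. Otherwise put $b=(1-z)/\tau\in(0,1)$. Add $1-b$ times the slack of (ii) to $b$ times the slack of (iii). The terms in $\pi_0$ cancel, and the sum is
$$e^{-\tau}-e^{b\tau-1}(1-b\rho).$$
This is nonnegative by Lemma 1(a). The slack of (ii) is zero, so (iii) follows. ∎

At query time we use the price function $\pi_1$ that equals $e^{-z}$ on $[0,1]$ and $(2-z)/e$ on $[1,2]$. Its integral satisfies $\psi_1(z)\le1-e^{-z}$, with equality for $z\le1$. In particular, $\psi_1(\tau)=\rho$.

### 5.3 The Extension Algorithm

Let $\mathcal K$ be the set of multiples of $\gamma k$ in $[(1-\tau)k,k]$.

**Algorithm 2.** Prepare$(T_0,k)$.

1. Construct $\mathcal R_0$.
2. For each $K\in\mathcal K$, store $x^K=\text{Balance}(\mathcal R_0,\pi_0,K)$.
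3. Call $R\in\mathcal R_0$ *open for $K$* if $\pi_0(x^K(R))>\gamma$. Store the loads of these sets, and store for each node the list of open sets that contain it.

**Algorithm 3.** Extend$(T)$.

1. If $|T|<k$, return $T$. Otherwise construct $\mathcal R_1$, and let $J$ be the union of its sets.
2. For each $K\in\mathcal K$, form a family $\mathcal F_K$. It consists of $\mathcal R_1$ and, for every set $R$ that is open for $K$ and meets $J$, the set $R\cap J$ with weight $w_0e^{-x^K(R)}$.
3. Compute $y^K=\text{Balance}(\mathcal F_K,\pi_1,(1+\gamma)k-K)$ for each $K$. Let $\Psi_K$ denote the function $\Psi$ of $\mathcal F_K$ and $\pi_1$.
4. Choose the $K$ with the largest *score* $\Phi_{\mathcal R_0}(x^K)+\Psi_K(y^K)$, whose first term is precomputed. Round $(x^K+y^K)/(1+\gamma)$ and return the result.

*Proof of Theorem 2.* The case $|T|<k$ is clear. Otherwise condition on the event of Lemma 5, whose failure costs at most $\gamma\,\mathrm{OPT}(T)$ in expectation. Put $\mathcal R=\mathcal R_0\cup\mathcal R_1$ and $\mathrm{opt}=\mathrm{opt}(\mathcal R)$.

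**Ratio.** The vector $y^K$ is supported on $J$. The identity $(1-e^{-z})+e^{-z}(1-e^{-y})=1-e^{-z-y}$ shows that the score is at most $\Phi_{\mathcal R}(x^K+y^K)$. By concavity, division by $1+\gamma$ lowers $\Phi_{\mathcal R}$ by at most that factor. In view of Lemma 5, it suffices to find a $K$ with score at least $(\rho-O(\gamma))\mathrm{opt}$.

Let $O$ be optimal for $\mathcal R$, and split it into $B=O\cap J$ and $A=O\setminus J$. Let $K$ be the smallest multiple of $\gamma k$ that is at least $k-\tau|B|$. Then $K\in\mathcal K$, and the second budget $K'=(1+\gamma)k-K$ lies between $\tau|B|$ and $k$. Write $x=x^K$ and $y=y^K$. With prices taken in $\mathcal F_K$, concavity and Lemma 6 give

$$\Psi_K(\tau\mathbf 1_B)\le\Psi_K(y)+K'\lambda(y)-D(y)\le\Psi_K(y)+O(\gamma)\mathrm{opt}, \tag{6}$$

since $\mathrm{opt}(\mathcal F_K)\le\mathrm{opt}$. It remains to bound $\Phi_{\mathcal R_0}(x)+\Psi_K(\tau\mathbf 1_B)$ from below, one set at a time.

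A set of $\mathcal R_1$ that meets $O$ must meet $B$, so it contributes at least $\rho$ times its weight. For $R\in\mathcal R_0$, let $z=x(R)$ and define
$$c_R=\begin{cases}0&\text{if }R\text{ misses }O,\\ 1&\text{if }R\text{ meets }A\text{ but not }B,\\ 1-\tau&\text{if }R\text{ meets }B.\end{cases}$$
We claim that $R$ contributes at least $w_0$ times

$$(\rho-\gamma)\,\mathbf 1[R\cap O\ne\emptyset]+(z-c_R)\pi_0(z). \tag{7}$$

In the first two cases, this follows from Lemma 7(i) and (ii). If $R$ meets $B$ and is open, its contribution per unit weight is at least $1-e^{-z}+e^{-z}\rho=1-e^{-z-\tau}$, and Lemma 7(iii) applies. If $R$ meets $B$ and is not open, then $\tau\pi_0(z)\le\gamma$, and Lemma 7(ii) is enough.

Now take prices in $\mathcal R_0$ with respect to $\pi_0$. By Lemma 6,
$$\sum_{R\in\mathcal R_0}w_0c_R\pi_0(x(R))\le\sum_{u\in A}P_u(x)+(1-\tau)\sum_{u\in B}P_u(x)\le K\lambda(x)\le D(x)+O(\gamma)\mathrm{opt}.$$
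So the second terms of (7) have weighted sum at least $-O(\gamma)\mathrm{opt}$. The first terms, together with the sets of $\mathcal R_1$, give at least $(\rho-\gamma)\mathrm{opt}$. With (6), this proves the bound on the score.

**Running time.** The preprocessing bound follows from Lemma 6. For queries, the key point is that the stored lists are short. For every $K\in\mathcal K$, Lemma 6, (4) and $K\ge(1-\tau)k$ give $\lambda(x^K)=O(\mathrm{opt}(\mathcal R_0)/k)$. Each open set that contains $u$ adds more than $\gamma w_0\ge\gamma\,\mathrm{opt}(\mathcal R_0)/(4rk)$ to the price of $u$. Hence every list has $O(r/\gamma)$ entries. We cut all lists at this length, which changes nothing on the event of Lemma 5.

The family $\mathcal F_K$ is built from the lists of the nodes of $J$, so $\|\mathcal F_K\|=\tilde O(\|\mathcal R_1\|)$. Once $\mathcal R_1$ is available, Algorithm 3 therefore takes time $\tilde O(k+\|\mathcal R_1\|)$. Both the expected size of $\mathcal R_1$ and the expected time to sample it are $O(r\Delta)$.

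**Pool.** The pool consists of the supports of the vectors $x^K$, together with $T_0$ if $|T_0|<k$. It has $O(k/\gamma^4)$ nodes. ∎

## 6 INDEX-BASED SOLUTION FOR MSTIM

The index prepares enough boxes that every query contains one of them and differs from it by a small volume.

**Theorem 3.** *Fix $d$ and $\epsilon>0$. For every network, every assignment of $d$ ordered attributes and every integer $g\ge1$, there is an index with expected construction time and size $\tilde O(g^{2d}M)$. It answers any range query, with any budget $k$, in expected time $\tilde O(k+M/g)$ with ratio $\rho-\epsilon$.*

*Proof.* Sample $\mathcal R(V)$ once and store its sets by root, as in [1]. The *size* of a node is the total size of its $r$ sets. Put $s=\|\mathcal R(V)\|$, so that $\mathbb Es\le rM$.

For each attribute, scan its values in increasing order and group them into *slabs*. Start a new slab whenever the next value would raise the total size of the nodes in the current slab above $s/g$. Every slab is then a single value or has size at most $s/g$. Two consecutive slabs have total size greater than $s/g$, so there are at most $2g+1$ slabs.

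A *grid box* is a product of $d$ runs of consecutive slabs, possibly empty. There are $O(g^{2d})$ grid boxes. Run Algorithm 2 on the stored sets for each grid box and each budget of the form $\lceil(1+\gamma)^i\rceil\le n$. This takes expected time $\tilde O(g^{2d}M)$.

Given a query $(Q,k)$, use the largest prepared budget $k'\le k$. Then $k'\ge k/(1+\gamma)$, so by submodularity the optimum drops by a factor of at most $1+\gamma$. Find the largest grid box $Q_0\subseteq Q$ by binary search. Every node of $Q(V)\setminus Q_0(V)$ lies in one of at most $2d$ slabs that $Q$ cuts. A cut slab has more than one value, so its size is at most $s/g$.

Scan these slabs to collect the stored sets of $Q(V)\setminus Q_0(V)$. They form $\mathcal R_1$, and $\|\mathcal R_1\|\le2ds/g$. Now run Algorithm 3. The choice of $Q_0$ depends on the samples, but Lemma 5 still holds. Its first estimate concerns only the fixed audience $Q(V)$, and its second holds conditionally on all samples. The proof of Theorem 2 gives the ratio and the query time. ∎

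**Corollary 1.** *Fix $d$ and a ratio $\alpha$.*

*(a) If $\alpha<\rho$, any $q$ range queries with budgets at most $k$ can be answered with ratio $\alpha$ in expected total time $\tilde O(Mq^{1-1/(2d+1)}+qk)$.*

*(b) Assume OWF and OV, and let $d\ge2$. If $\alpha<\rho$, then for some $\delta>0$ there is an index of ratio $\alpha$ with preprocessing time $M^{2-\delta}\mathrm{poly}(k)$ and query time $M^{1-\delta}\mathrm{poly}(k)$. If $\alpha>\rho$, there is no such index for any $\delta>0$.*

*Proof.* For (a), take $g=\lceil q^{1/(2d+1)}\rceil$ in Theorem 3. For the first half of (b), take $g=\lceil n^{1/(2d+1)}\rceil$ and note that $n\le M=O(n^3)$. For the second half, such an index would answer $M$ queries in time $M^{2-\delta}\mathrm{poly}(k)$, contrary to Theorem 1(c). ∎

## 7 CONCLUSION

Range queries for targeted influence maximization can share the work of choosing seeds, and not only the work of sampling. At any ratio below $\rho=0.5933\ldots$, this gives query time polynomially smaller than the size of the RR cache, apart from a term for writing the seeds. Assuming OWF and OV, the same saving is impossible above $\rho$ with truly subquadratic preprocessing, once there are two attributes. For pool-based extension algorithms, $\rho$ is optimal under OWF alone.

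The results concern the worst case. The dependence on $1/\epsilon$ has not been optimized, and no experiments were carried out. Two questions remain open: whether the threshold for a single ordered attribute exceeds $\rho$, and whether the dimension in OV can be raised to a small power of $N$.
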